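\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{innerrestate}{Restatement of Theorem}
\newenvironment{restate}[1]{\renewcommand\theinnerrestate{#1}\innerrestate}{\endinnerrestate}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{question}{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\usw}{\mathrm{usw}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\prop}{\mathrm{prop}}

\title{Almost Envy-Free Online Class Matching by Discarding Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

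\begin{document}
\maketitle

\begin{abstract}
In online class matching, arriving items are matched irrevocably to agents who are grouped into classes, and no class should prefer the items of another class to its own. The known limits on class envy-freeness (CEF) concern non-wasteful algorithms: for indivisible items, these can be $1/2$-CEF in expectation but not $0.762$-CEF. We ask how much fairness can be gained by discarding items, if a constant fraction of the optimal utilitarian social welfare (USW) must be kept.

Every CEF factor below $1$ turns out to be attainable. For each $\eps>0$ we give a randomized algorithm for indivisible items that is $(1-\eps)$-CEF and $\Omega(\eps^2/\log(2/\eps))$-USW, in expectation against an oblivious adversary, for any number of classes. It secures the same fraction of each class's proportional share in expectation, and each of its outcomes is $1/2$-CEF up to one item. Randomness is necessary: no deterministic algorithm with a constant USW guarantee is $0.715$-CEF, even for divisible items.

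We also show that the loss of welfare is unavoidable. With $k$ classes, a $(1-\eps)$-CEF randomized algorithm for indivisible items is at best $O(\eps+1/k)$-USW, and an exactly CEF one is at best $2^{-\Omega(k)}$-USW. The price of almost envy-freeness is therefore polynomial in $1/\eps$, while the price of exact envy-freeness is at least exponential in the number of classes.
\end{abstract}

\section{Introduction}\label{sec:intro}

A platform that hands out donations, rides or advertising slots has to place each one before it knows what comes next. Online bipartite matching~\cite{kvv} is the basic model of such decisions: agents are known in advance, items arrive one at a time, and each item can go to one unmatched agent who likes it. When the agents belong to different communities, the size of the matching is not the only concern. Hosseini, Huang, Igarashi and Shah~\cite{hhis} therefore partition the agents into \emph{classes}. They call a matching $\alpha$-class envy-free ($\alpha$-CEF) if each class obtains at least $\alpha$ times the value it could get by taking another class's items and distributing them optimally.

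The empty matching is envy-free, so fairness has to be paired with an efficiency requirement. Two are in use. \emph{Non-wastefulness} forbids discarding an item that an unmatched agent likes. A \emph{$\delta$-USW} guarantee asks only for a $\delta$ fraction of the optimal utilitarian social welfare, that is, of the size of a maximum matching. The first implies the second with $\delta=1/2$.

Hajiaghayi, Jahan, Sharifi, Shin and Springer~\cite{hjsss} start from a problem that allows either requirement, and they work with the first. They show that a non-wasteful randomized algorithm can be $\frac12$-CEF, that none exceeds $\frac{e^2-1}{e^2+1}\approx0.7616$, and that a non-wasteful $\alpha$-CEF algorithm is at best $\frac1{1+\alpha}$-USW. They set wasteful algorithms aside because discarding everything is trivially fair. But an algorithm that discards everything has no welfare guarantee, so the second requirement remains unexplored.

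\begin{question}\label{q:main}
If an online algorithm may discard items but must keep a constant fraction of the optimal welfare, how close can it come to class envy-freeness, and at what price?
\end{question}

It is not clear that discarding helps at all. A class is matched online, yet it values another class's items with hindsight, and this discrepancy is what limits online matching to $1-1/e$. Keeping a fixed random fraction of the items does not remove the discrepancy, because the adversary can repeat each item. Withholding every item that would cause too much envy does not work either, because one small class could then block a large class forever.

\subsection{Our Results}

Our main result is that every CEF factor below $1$ is compatible with a constant welfare guarantee. Throughout, the adversary is oblivious and guarantees of randomized algorithms hold in expectation unless stated otherwise, as in~\cite{hhis,hjsss,bs}. CPROP stands for class proportionality, and CEF1 for CEF up to one item.

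\begin{theorem}[Randomized algorithm; informal]\label{thm:alg}
For every $\eps\in(0,1)$, the \textsc{Rotating-Quotas} algorithm for indivisible items is $(1-\eps)$-CEF, $\delta$-USW and $\delta$-CPROP, where $\delta=\Omega(\eps^2/\log(2/\eps))$ does not depend on the numbers of classes, agents or items. It may discard items, and each of its outcomes is $\frac12$-CEF1.
\end{theorem}

To our knowledge, the best CEF factors previously combined with a constant USW guarantee were $1/2$ for indivisible items~\cite{hjsss} and $1-1/e$ for divisible items~\cite{hhis}. Our algorithm builds many matchings by first fit, under class quotas that grow slowly as it cycles through the matchings, and it follows a random one of them. Whatever a class envies in one matching, it has for the most part already received in that matching or the previous one, so the envy telescopes.

This averaging over matchings cannot be replaced by dividing the items.

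\begin{theorem}[Deterministic upper bound; informal]\label{thm:det}
No deterministic algorithm for divisible items, wasteful or not, is both $0.715$-CEF and $\delta$-USW for a constant $\delta>0$, even with two classes.
\end{theorem}

Finally, we bound the price of fairness. The earlier upper bounds on USW~\cite{hjsss,bs} assume non-wastefulness and tend to $1/2$ as the CEF factor tends to $1$. We show that the achievable welfare in fact tends to $0$.

\begin{theorem}[Price of fairness; informal]\label{thm:pof}
With $k$ classes, a $(1-\eps)$-CEF randomized algorithm for indivisible items, wasteful or not, is at best $O(\eps+1/k)$-USW. An exactly CEF algorithm is at best $2^{-\Omega(k)}$-USW.
\end{theorem}

Together, Theorems~\ref{thm:alg} and~\ref{thm:pof} answer Question~\ref{q:main} for indivisible items. A welfare guarantee independent of the number of classes is compatible with $\alpha$-CEF \emph{if and only if} $\alpha<1$. At $\alpha=1-\eps$ the best guarantee is polynomial in $\eps$, with an exponent between $1$ and $2$ that we do not determine. Table~\ref{tab:results} gives a summary.

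\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & Non-wasteful & Discarding allowed (this paper)\\
\midrule
CEF, algorithm & $1/2$ \cite{hjsss} & $1-\eps$\\
USW of that algorithm & $1/2$ \cite{hjsss} & $\Omega(\eps^2/\log(2/\eps))$\\
CEF, upper bound & $\frac{e^2-1}{e^2+1}$ \cite{hjsss} & exact CEF forces USW $2^{-\Omega(k)}$\\[2pt]
USW given $\alpha$-CEF, upper bound & $\frac{1+\alpha-e^{\alpha-1}}{1+\alpha}$ \cite{bs} & $O(1-\alpha+1/k)$\\
\bottomrule
\end{tabular}
\caption{Guarantees in expectation for randomized matching of indivisible items.}
\label{tab:results}
\end{table}

\subsection{Related Work}

\paragraph{Online Matching.}
Without fairness constraints the optimal USW factor is $1-1/e$~\cite{kvv}. Both of our impossibility results use the shrinking neighborhoods of that paper's upper-triangular instance. Building several feasible solutions online and following a random one is a standard device from call control~\cite{abfr,aaflr}, and our cyclic reuse of matchings resembles the shifting technique~\cite{hm}. What we add are the quotas and the telescoping argument that controls envy.

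\paragraph{Fair Division.}
The optimistic valuation of a class is a matroid rank function. For such valuations, Babaioff, Ezra and Feige~\cite{bef} give an offline lottery that is envy-free in expectation and always maximizes welfare. Exact CEF thus costs nothing offline, in contrast with Theorem~\ref{thm:pof}. Envy-freeness in expectation also costs nothing online when valuations are binary and additive~\cite{aagw}. For online allocation with matroid rank valuations, Wang and Wei~\cite{ww} obtain $\frac12$-EF1 with half of the optimal welfare. Combining a guarantee in expectation with one for every outcome, as Theorem~\ref{thm:alg} does, follows the best-of-both-worlds approach of~\cite{fsv}.

\paragraph{Fair Online Matching.}
Hosseini et al.~\cite{hhis} give deterministic non-wasteful algorithms that are $\frac12$-CEF1 for indivisible items and $(1-1/e)$-CEF for divisible items. They show that the first factor is optimal among such algorithms. For the second they prove an upper bound of $3/4$, and~\cite{hjsss} report $0.677$. Both bounds assume non-wastefulness, so neither implies Theorem~\ref{thm:det}. Our proof of the CEF1 guarantee adapts the argument of~\cite{hhis}. Our treatment of classes with very small value combines their equal splitting rule with a rounding step familiar from Alaei's magician problem~\cite{alaei}.

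\paragraph{Price of Fairness.}
The welfare lost to fairness constraints was first quantified offline~\cite{bft,ckkk}, and~\cite{hjsss} brought the notion to online class matching. Borst and Springer~\cite{bs} sharpen the bound $\frac1{1+\alpha}$ for non-wasteful algorithms to $\frac{1+\alpha-e^{\alpha-1}}{1+\alpha}$. They also give algorithms that exceed $\frac12$-USW by lowering the CEF factor below $1/2$ for indivisible items, or below $1-1/e$ for divisible items. We study the other end of the trade-off, where welfare is given up for additional fairness.

\section{Model}\label{sec:model}

We use the model of~\cite{hhis,hjsss}. An instance is a bipartite graph between a set $N$ of agents and a set $M$ of items, together with an arrival order on $M$ and a partition of $N$ into classes $N_1,\dots,N_k$. An agent \emph{likes} the items adjacent to it, and a class likes an item if one of its agents does. We write $[k]=\{1,\dots,k\}$.

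\paragraph{Matching.}
A divisible matching $X$ puts a weight $x_{a,o}\ge0$ on each edge, so that the total weight at each vertex, called its \emph{load}, is at most $1$. It is indivisible if all weights are $0$ or $1$. The \emph{bundle} $Y_i(X)$ records how much of each item goes to class $i$. For an indivisible matching we regard it as a set of items.

\paragraph{Class Valuations.}
The value $V_i(X)$ is the total load of the agents in $N_i$. The \emph{optimistic value} $V_i^*(Y)$ of a bundle $Y$ is the largest size of a divisible matching between $N_i$ and $Y$. When $Y$ is a set, this is the size of a maximum matching. We will use the following bound, valid for every $T\subseteq N_i$:
\begin{equation}\label{eq:cover}
V_i^*(Y)\le |T|+\bigl(\text{amount of $Y$ on items liked by some agent of $N_i\setminus T$}\bigr).
\end{equation}

\subsection{Definitions of Fairness}

In the following definitions, $X$ is the possibly random output of an algorithm, and the conditions must hold on every instance.

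\begin{definition}[Class Envy-Freeness]
An algorithm is \textbf{$\alpha$-CEF} if $\Ex{V_i(X)}\ge\alpha\,\Ex{V_i^*(Y_j(X))}$ for all $i,j\in[k]$. It is \textbf{exactly CEF} if this holds with $\alpha=1$.
\end{definition}

\begin{definition}[Class Envy-Freeness Up to One Item]
An indivisible outcome $X$ is \textbf{$\alpha$-CEF1} if for all $i,j\in[k]$ with $Y_j(X)\neq\emptyset$, some $o\in Y_j(X)$ satisfies $V_i(X)\ge\alpha V_i^*(Y_j(X)\setminus\{o\})$.
\end{definition}

\begin{definition}[Class Proportionality]
Let $\prop_i=\max_{X'}\min_{j\in[k]}V_i^*(Y_j(X'))$, where $X'$ ranges over divisible matchings. An algorithm is \textbf{$\delta$-CPROP} if $\Ex{V_i(X)}\ge\delta\cdot\prop_i$ for all $i\in[k]$.
\end{definition}

\subsection{Definitions of Efficiency}

\begin{definition}[Utilitarian Social Welfare]
Let $\usw(X)=\sum_iV_i(X)$, and let $\OPT$ be the size of a maximum matching. An algorithm is \textbf{$\delta$-USW} if $\Ex{\usw(X)}\ge\delta\cdot\OPT$.
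\end{definition}

A matching is \emph{non-wasteful} if every edge has an endpoint of load $1$. None of our results assumes this property.

\subsection{Online Model}

The algorithm knows the agents and their classes, but not the number of items. When an item arrives, its edges are revealed and the algorithm irrevocably matches or discards it. The instance does not depend on the algorithm's coins.

Two consequences will be used in the upper bounds. First, a prefix of an instance is an instance, so the guarantees of an algorithm hold after every item. Second, they hold on average over a random instance, even when the classes $i$ and $j$ are functions of that instance.

\section{Randomized Algorithm}\label{sec:alg}

Given $\eps\in(0,1)$, set
\[
g=\lceil4/\eps\rceil,\qquad \ell=\lceil\log_2(4g)\rceil,\qquad H=\ell g(g+1).
\]
The algorithm simulates $H$ matchings $X^0,\dots,X^{H-1}$ and one further matching $Z$. At the start it picks one of these at random, and it carries out the decisions of that matching only.

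The matchings $X^r$ do the main work. Their superscripts are read modulo $H$. Each \emph{level} $m=0,1,2,\dots$ uses the matching $X^m$ and has the \emph{quota}
\[
B_m=2^{\lfloor m/g\rfloor}.
\]
We put $B_m=0$ for $m<0$. An agent $a\in N_i$ is \emph{eligible} for item $o$ at level $m$ if $a$ likes $o$, $a$ is unmatched in $X^m$, and currently $V_i(X^m)<B_m$. An item is placed at the lowest level that has an eligible agent, which we call the level of the item.

This rule leaves a small additive error in the CEF inequality, which matters for a class that likes very few items. The matching $Z$ absorbs that error. It is a lottery in which each class wins at most one item, and it is offered every item first. Class $i$ wins item $o$ with probability $z_{i,o}$, and $q_i\le\frac12$ is its total winning probability so far. We call $o$ \emph{absorbed} if $\sum_iz_{i,o}=\frac12$ and \emph{forwarded} otherwise. Only forwarded items reach the levels.

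\begin{algorithm}[t]
\caption{\textsc{Rotating-Quotas}}\label{alg:rq}
\begin{algorithmic}[1]
\STATE Let $X^0,\dots,X^{H-1},Z$ be empty and let $q_i\leftarrow0$ for all $i\in[k]$
\STATE Follow $Z$ with probability $\frac g{H+g}$, and each $X^r$ with probability $\frac1{H+g}$
\FOR{each arriving item $o$}
\STATE $I_o\leftarrow$ the set of classes that like $o$
\STATE $\lambda_o\leftarrow$ the largest $\lambda\in[0,\frac12]$ with $\sum_{i\in I_o}\min\{\lambda,\frac12-q_i\}\le\frac12$
\STATE $z_{i,o}\leftarrow\min\{\lambda_o,\frac12-q_i\}$ for $i\in I_o$, and $z_{i,o}\leftarrow0$ for $i\notin I_o$
\STATE Draw at most one class, choosing class $i$ with probability $z_{i,o}/(1-q_i)$
\STATE If the drawn class has no item in $Z$, match $o$ in $Z$ to one of its agents who likes $o$
\STATE $q_i\leftarrow q_i+z_{i,o}$ for all $i\in[k]$
\IF{$\sum_iz_{i,o}<\frac12$ and some agent is eligible for $o$ at some level}
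\STATE $m\leftarrow$ the lowest such level
\STATE Among the agents eligible at level $m$, pick one whose class has the fewest items in $X^m$
\STATE Match $o$ to this agent in $X^m$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Quotas above $|N|$ never bind, so only $O(g\log|N|+H)$ levels have to be examined. The running time is therefore polynomial in the size of the instance and in $1/\eps$.

\begin{restate}{\ref{thm:alg}}[Formal]
Let $\eps\in(0,1)$ and $\delta=\frac1{2(H+g)}=\Omega(\eps^2/\log(2/\eps))$. For indivisible items and any number of classes, Algorithm~\ref{alg:rq} is $(1-\eps)$-CEF, $\delta$-USW and $\delta$-CPROP, and each of its outcomes is $\frac12$-CEF1.
\end{restate}

\begin{proof}[Proof Sketch]
Fix classes $i$ and $j$, and let $t$ be the first level whose quota class $i$ never reaches. Below level $t$, class $i$ fills every quota and class $j$ cannot exceed it. Above level $t$, an item reaches level $m$ only if it did not fit at level $m-1$. It follows that the number of agents of class $i$ who like such items is at most the value of class $i$ in $X^{m-1}$. This leaves level $t$ itself, which is an $O(1/g)$ fraction of the total because the quotas grow slowly.

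Each matching serves both a low level and a high level, so its value may be counted twice in this comparison. The two contributions can be comparable in only about $g\log g$ of the $H$ matchings, which costs another $O(1/g)$ fraction.

For welfare, a forwarded item is placed in some matching unless every agent who likes it is matched in all $H$ of them. The complete proof is in Appendix~\ref{app:alg}.
\end{proof}

\section{A CEF Upper Bound for Deterministic Algorithms}\label{sec:det}

Averaging the outcomes of a randomized algorithm gives a deterministic divisible algorithm with the same values $V_i$. The average need not be equally fair, because $V_i^*$ is concave and can be larger at the average bundle than it is on average. The next theorem shows that this loss is unavoidable. Let $\alpha^*\in(0.714,0.715)$ be the positive solution of $\alpha^2=1-e^{-\alpha}$.

\begin{restate}{\ref{thm:det}}[Formal]
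If a deterministic algorithm for divisible items is $\alpha$-CEF and $\delta$-USW on all instances with two classes, where $\delta>0$, then $\alpha\le\alpha^*$.
\end{restate}

\begin{proof}[Proof Sketch]
Class 2 is very large and likes everything, so the welfare guarantee forces the algorithm to keep serving it. Each time class 2 gains one unit of value, the least loaded remaining agent of class 1 stops liking new items. The instance thus advances at the pace chosen by the algorithm, and discarding gains nothing. In the end, class 1 could serve all of its agents from the bundle of class 2. Its own value is limited because class 2 must not envy it at any earlier time. See Appendix~\ref{app:det}.
\end{proof}

\section{Price of Fairness}\label{sec:pof}

Algorithm~\ref{alg:rq} gives up most of the welfare when $\eps$ is small. We now show that, with many classes, every algorithm must do so.

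\begin{restate}{\ref{thm:pof}}[Formal]
Let $0\le\eps\le1/128$. Suppose that a randomized algorithm for indivisible items is $(1-\eps)$-CEF and $\delta$-USW on all instances with $k$ classes. Then
\[
\delta\le8\eps+\frac8k .
\]
If $\eps=0$, then also $\delta\le(2/3)^{\lfloor(k-1)/2\rfloor}$.
\end{restate}

\begin{proof}[Proof Sketch]
Suppose that some input forces a class to fill, in expectation, a fraction $p$ of a given number of places. The welfare guarantee alone gives $p\approx\delta$. We show how to increase $p$ using two more classes $i$ and $j$.

In a first phase the two classes have identical preferences, and their agents gradually lose interest at random. Class $i$ cannot avoid using part of a small random set $S$ of its agents, although in hindsight the items of class $j$ can be matched without $S$. In a second, much longer phase, class $j$ is forced to receive items that the agents of $S$ like. These add about $p|S|$ to the value that class $i$ puts on the bundle of class $j$. To keep up, class $i$ must match about $p|S|$ agents of $S$ \emph{in addition} to those used in the first phase.

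If only the welfare guarantee drives the first phase, then $p$ grows by $\delta/4-2\eps$. For $\eps=0$ we can drive it with the previous construction instead, and $p$ grows by a factor of $3/2$. Both bounds follow because $p$ cannot exceed $1$. See Appendix~\ref{app:pof}.
\end{proof}

\section{Discussion \& Open Problems}\label{sec:discussion}

For randomized algorithms, the constant barrier to class envy-freeness comes from non-wastefulness. When a welfare guarantee takes its place, every factor below $1$ is attainable at a polynomial price. Exact envy-freeness behaves differently: its price grows at least exponentially with the number of classes.

Three questions remain. First, where between $\eps^2/\log(1/\eps)$ and $\eps$ does the best welfare guarantee for $(1-\eps)$-CEF lie? Second, is exact CEF compatible with a welfare guarantee that depends only on $k$? Theorem~\ref{thm:pof} limits such a guarantee, but we have not shown that one exists. Third, the largest CEF factor of a deterministic divisible algorithm with constant welfare lies between $1-1/e$~\cite{hhis} and $\alpha^*$. Does discarding help such algorithms at all?

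\appendix
\section{Omitted Proofs}

\subsection{Proofs from Section~\ref{sec:alg}}\label{app:alg}

Fix a class $i$. Unless stated otherwise, $X^m$, $Z$ and $q_i$ refer to the state after the last item. Note that the matchings $X^m$ and the numbers $q_i$ and $z_{i,o}$ are deterministic. Define
\[
v_m=V_i(X^m)\quad(m\in\mathbb Z),\qquad V=\sum_{r=0}^{H-1}v_r,\qquad t=\min\{m\ge0: v_m<B_m\}.
\]
The sequence $v_m$ has period $H$ and the quotas are unbounded, so $t$ exists. Let $T_m$ be the set of agents of class $i$ who like some item of level greater than $m$. Thus $T_0\supseteq T_1\supseteq\cdots$. We use three lemmas.

\begin{lemma}\label{lem:lottery}
We have $\Ex{V_i(Z)}=q_i$ and, for every class $j$,
\[
\Ex{V_i^*(Y_j(Z))}=\sum_{o:\,i\in I_o}z_{j,o}\le q_i .
\]
If class $i$ likes a forwarded item, then $q_i=\frac12$.
\end{lemma}

\begin{lemma}\label{lem:levels}
The following statements hold.
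\begin{enumerate}
\item[(a)] $v_m\ge B_m$ for every integer $m<t$.
\item[(b)] For every integer $m$, each class holds in $X^m$ at most $B_m$ items of level at most $m$.
\item[(c)] Every agent of $T_t$ is matched in $X^t$, and $|T_m|\le v_m$ for every $m\ge t$.
\item[(d)] $B_t\le\max\{2V/g,\,1\}$.
\item[(e)] If a forwarded item is not placed at any level, then every agent who likes it is matched in all of $X^0,\dots,X^{H-1}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:envy}
For every class $j$, $\ \sum_{r=0}^{H-1}V_i^*(Y_j(X^r))\le(1+4/g)V+2$.
\end{lemma}

We derive the theorem first and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $X$ be the output. By Lemma~\ref{lem:lottery},
\begin{equation}\label{eq:value}
(H+g)\,\Ex{V_i(X)}=V+gq_i .
\end{equation}

\noindent\textbf{CEF.}
If class $i$ likes no forwarded item, then it has value $0$ for every bundle of every $X^r$. Lemma~\ref{lem:lottery} then gives $\Ex{V_i^*(Y_j(X))}\le\Ex{V_i(X)}$. Otherwise $q_i=\frac12$, and Lemmas~\ref{lem:lottery} and~\ref{lem:envy} give
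\[
(H+g)\,\Ex{V_i^*(Y_j(X))}\le\Bigl(1+\frac4g\Bigr)V+2+\frac g2=\Bigl(1+\frac4g\Bigr)(V+gq_i).
\]
The guarantee follows from~\eqref{eq:value}, since $1/(1+4/g)\ge1-\eps$.

\medskip\noindent\textbf{USW.}
Let $A$ be the number of absorbed items, and let $U=\sum_r\usw(X^r)$ be the number of items placed at some level. At most $U/H$ agents are matched in all $H$ matchings. By Lemma~\ref{lem:levels}(e), every edge meets one of these agents, an absorbed item or a placed item. Hence $\OPT\le A+U+U/H\le2(A+U)$. Summing~\eqref{eq:value} over the classes, and using $\sum_iq_i\ge A/2$ and $g\ge2$, we get
\[
(H+g)\,\Ex{\usw(X)}\ge U+gA/2\ge\OPT/2 .
\]

\noindent\textbf{CPROP.}
Each absorbed item has $\sum_jz_{j,o}=\frac12$. Summing the inequality of Lemma~\ref{lem:lottery} over $j$ therefore shows that class $i$ likes at most $2kq_i$ absorbed items. In any divisible matching, some class gets at most a $1/k$ share of a given set of items. So if class $i$ likes no forwarded item, then $\prop_i\le2q_i$.

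Otherwise $q_i=\frac12$. Let $M'$ consist of the absorbed items that class $i$ likes and all items of level at most $t$. By Lemma~\ref{lem:levels}(b) and~(a),
\[
\frac{|M'|}k\le2q_i+\sum_{m=t-H+1}^tB_m\le2q_i+B_t+V-v_t .
\]
By Lemma~\ref{lem:levels}(c) and~(e), an agent of class $i$ who is unmatched in $X^t$ likes only items of $M'$. Apply~\eqref{eq:cover} to the bundle with the smallest share of $M'$, taking for $T$ the $v_t$ agents of class $i$ matched in $X^t$. This gives $\prop_i\le2q_i+B_t+V$. By Lemma~\ref{lem:levels}(d), $B_t\le V+1=V+2q_i$.

In both cases $\prop_i\le2V+4q_i\le2(V+gq_i)$, and~\eqref{eq:value} gives the guarantee.

\medskip\noindent\textbf{CEF1.}
The matching $Z$ gives each class at most one item, so it is CEF1. Consider $X^r$ and a class $j\ne i$ with a nonempty bundle. Let $J$ be the set of items of $Y_j(X^r)$ liked by an agent of class $i$ who ends unmatched in $X^r$.

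Suppose that $o\in J$ was placed at level $m$, when classes $i$ and $j$ held $c_i$ and $c_j$ items in $X^r$. If $c_i<B_m$, then class $i$ had an eligible agent, so the selection rule gives $c_j\le c_i$. If $c_i\ge B_m$, then $c_j<B_m\le c_i$. In either case $c_j\le v_r$. Different items of $J$ have different values of $c_j$, so $|J|\le v_r+1$. Remove from $Y_j(X^r)$ one item of $J$, or any item if $J$ is empty. By~\eqref{eq:cover}, what remains has optimistic value at most $2v_r$ for class $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
Every $q_j$ stays at most $\frac12$, so the drawing probabilities for an item sum to at most $2\sum_jz_{j,o}\le1$. Assume inductively that, when $o$ arrives, class $j$ has an item in $Z$ with probability equal to the current value of $q_j$. The draw is independent of the past, so class $j$ wins $o$ with probability $z_{j,o}$, and the induction continues. Since each bundle of $Z$ has at most one item, both equalities follow.

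If the final $q_i$ equals $\frac12$, then the sum in the lemma is at most $q_j\le q_i$. If it is smaller, then $z_{i,o}=\lambda_o\ge z_{j,o}$ whenever $i\in I_o$, and the sum is again at most $q_i$.

Finally, if $o$ is forwarded, then the constraint defining $\lambda_o$ is slack, so $\lambda_o=\frac12$. The update then raises $q_j$ to $\frac12$ for every $j\in I_o$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
(a) This is the definition of $t$ for $m\ge0$, and it is trivial for $m<0$.

(b) Consider the last such item that the class received, and let $m'\le m$ be its level. Just before that, the class held fewer than $B_{m'}\le B_m$ items in this matching.

(c) Let $m\ge t$, and suppose first that $v_m<B_m$, as is the case for $m=t$. An agent of class $i$ who ends unmatched in $X^m$ was eligible at level $m$ for every item it likes. None of those items has a higher level, so the agent is not in $T_m$. Thus all agents of $T_m$ are matched in $X^m$, and $|T_m|\le v_m$. If instead $v_m\ge B_m$, then $|T_m|\le|T_t|\le v_t<B_t\le B_m\le v_m$.

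(d) If $t<g$, then $B_t=1$. Otherwise (a) and $H\ge g$ give $V\ge\sum_{d=1}^gv_{t-d}\ge gB_{t-g}=gB_t/2$.

(e) An agent who likes the item and is unmatched in $X^r$ would be eligible at every sufficiently high level congruent to $r$ modulo $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envy}]
Index the $H$ matchings by $m=t+1,\dots,t+H$. An item of $Y_j(X^m)$ has level at most $m-H$ or at least $m$. By Lemma~\ref{lem:levels}(b), at most $B_{m-H}$ items are of the first kind. Within class $i$, items of the second kind are liked only by agents of $T_{m-1}$. So~\eqref{eq:cover} gives
\[
V_i^*(Y_j(X^m))\le B_{m-H}+|T_{m-1}| .
\]
Summing over $m$ and shifting the index of the second term,
\[
\sum_{r=0}^{H-1}V_i^*(Y_j(X^r))\le B_t+\sum_{m=t}^{t+H-1}\bigl(B_{m-H}+|T_m|\bigr).
\]
For $t\le m<t+H$, Lemma~\ref{lem:levels}(a) and~(c) give $B_{m-H}\le v_{m-H}=v_m$ and $|T_m|\le v_m$. Each summand is therefore at most $v_m+\min\{B_{m-H},|T_m|\}$. With $d=t+H-m$, we obtain
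\begin{equation}\label{eq:overlap}
\sum_{r=0}^{H-1}V_i^*(Y_j(X^r))\le V+B_t+\sum_{d=1}^H\min\{B_{t-d},\,|T_{t+H-d}|\}.
\end{equation}
Let $W=\max\{V,g/2\}$, so that $B_t\le2W/g$ by Lemma~\ref{lem:levels}(d). We split the last sum at $d=\ell g$.

For $d<\ell g$, we have $|T_{t+H-d}|\le|T_m|\le v_m$ for all $m$ from $t$ to $t+H-d$. These indices name at least $H-\ell g=\ell g^2$ different matchings, so $|T_{t+H-d}|\le V/(\ell g^2)$. Such terms contribute at most $V/g\le W/g$ in total.

For $d\ge\ell g$, we use $B_{t-d}\le2^{-\lfloor d/g\rfloor}B_t$. Such terms contribute at most $g\,2^{1-\ell}B_t\le2^{2-\ell}W\le W/g$ in total.

The right side of~\eqref{eq:overlap} is thus at most $V+4W/g\le(1+4/g)V+2$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:det}}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We may assume $\alpha>0$. Class 1 has $n$ agents, all initially \emph{live}, and class 2 has $L=\lceil2n/\delta\rceil$ agents. Each item is liked by all of class 2 and by the live agents of class 1. After the item with which $V_2$ first reaches or exceeds $s$, for $s=1,\dots,n$, a live agent $a_s$ of minimum load \emph{retires} and likes no later item. An item raises $V_2$ by at most $1$, so at most one agent retires after each item, and $V_2<s+1$ when $a_s$ retires. The input ends when $a_n$ retires. This happens within $L$ items, because after $L$ items we would have $\OPT\ge L$ and hence $V_2\ge\delta L-n\ge n$. The algorithm is deterministic, so this describes a fixed instance.

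The portions of items that raised $V_2$ from $s-1$ to $s$ all arrived while $a_s$ was live. Giving them to $a_s$, for each $s$, shows that $V_1^*(Y_2(X))=n$ at the end. Hence $V_1(X)\ge\alpha n$.

Class 2 can use the whole bundle of class 1. The CEF guarantee at the time $a_s$ retires therefore gives $V_1\le(s+1)/\alpha$ at that time. Let $w_s$ be the total final load of $a_1,\dots,a_s$, with $w_0=0$. Since $a_s$ has the minimum load among $n-s+1$ live agents,
\[
w_s-w_{s-1}\le\frac{(s+1)/\alpha-w_{s-1}}{n-s+1}.
\]
For $s<n$ this rearranges to
\[
\frac{w_s}{n-s}\le\frac{w_{s-1}}{n-s+1}+\frac{s+1}{\alpha(n-s)(n-s+1)} .
\]
Summing these inequalities and using $V_1(X)\le w_s+(n-s)$, we get
\[
\alpha\le\frac{n-s}n\left(1+\frac1\alpha\sum_{r=1}^s\frac{r+1}{(n-r)(n-r+1)}\right).
\]
Take $s=\lfloor(1-e^{-\alpha})n\rfloor$ and let $n\to\infty$. The sum converges to
\[
\int_0^{1-e^{-\alpha}}\frac{x}{(1-x)^2}\,dx=e^\alpha-1-\alpha .
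\]
Thus $\alpha\le(1-e^{-\alpha})/\alpha$. The right side decreases in $\alpha$, so $\alpha\le\alpha^*$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:pof}}\label{app:pof}

Fix an algorithm as in the theorem, and fix $\eta>0$ such that $1/\eta$ is an integer. The construction is recursive, so its parts must keep working inside larger instances.

A \emph{block} consists of a fixed set of agents with their classes, a sequence of a fixed number of items, and a random set of edges between the two. An \emph{embedding} of the block is a random instance with $k$ classes that contains it and satisfies the following conditions:
\begin{itemize}
\item the items of the block arrive consecutively, and its agents like no other items;
\item every outside agent who likes an item of the block belongs to a class that has no agent in the block;
\item everything other than the block's own edges is fixed.
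\end{itemize}
The \emph{overhead} of the embedding is the number of items that arrive before the block, plus the number of outside agents who like an item of the block.

\begin{definition}
A block has \emph{strength $p$ at scale $s$} if one of its classes $F$, which may depend on its random edges, has the following property. In every embedding with overhead at most $\eta s$, the number $R$ of items of the block that the algorithm gives to class $F$ satisfies $\Ex{\min\{s,R\}}\ge ps$.

A number $p$ is \emph{attainable with $c$ classes} if there are positive integers $D$ and $s_0$ such that, for every positive multiple $s$ of $s_0$, some block with $Ds$ items and with agents only in classes $1,\dots,c$ has strength $p$ at scale $s$.
\end{definition}

An attainable number is at most $1$. Also, $\min\{u,R\}\ge\frac us\min\{s,R\}$ for $0\le u\le s$, so the inequality in the definition implies
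\begin{equation}\label{eq:scale}
\Ex{\min\{u,R\}}\ge pu\qquad\text{for all }0\le u\le s .
\end{equation}

\begin{lemma}\label{lem:step}
Let $p$ be attainable with $c\le k-2$ classes. Then
\begin{enumerate}
\item[(I)] $p+\delta/4-2\eps-4\eta$ is attainable with $c+2$ classes;
\item[(II)] if $\eps=0$, then $3p/2-4\eta$ is attainable with $c+2$ classes.
\end{enumerate}
\end{lemma}

The theorem follows by iterating this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:pof}]
Consider the block with $s$ agents of class 1, $s$ items, and all edges between them. After its last item, $\OPT\ge s$, and the welfare is at most $R$ plus the overhead. So $\delta-\eta$ is attainable with one class.

Let $r=\lfloor(k-1)/2\rfloor$. Apply part~(I) $r$ times and let $\eta\to0$. This gives $\delta+r(\delta/4-2\eps)\le1$, so
\[
\delta\le\frac{4+8\eps r}{r+4}\le8\eps+\frac8k .
\]
If $\eps=0$, apply part~(II) $r$ times instead. Letting $\eta\to0$ gives $(3/2)^r\delta\le1$.
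\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $D$ and $s_0$ witness that $p$ is attainable, and write $G(\sigma)$ for the corresponding block at scale $\sigma$. Let $s$ be a positive multiple of $2s_0/\eta$. Put $C=1$ for part~(I) and $C=3D/\eta$ for part~(II), and let
\[
n=64Cs,\qquad n'=2Cn/\eta .
\]
We build a block at scale $s$. Each of the classes $c+1$ and $c+2$ gets $n$ \emph{twin} agents, indexed by $[n]$, and $n'$ \emph{reserve} agents. The block also contains the agents of the copies of $G$ used below. All random choices are independent.

\medskip\noindent\textbf{Phase 1.}
This phase has $Cn$ items. In part~(I) they have no edges other than those described next. In part~(II) they are the items of a copy of $G(3n/\eta)$, and they keep the edges of that copy.

Split the items into $8C$ consecutive rounds of $n/8$ items each. Initially all indices are \emph{live}. Each item is liked by both twins of every live index. After each round, a uniformly random set of $4s$ live indices \emph{retires}. The $n/2$ indices that never retire are the \emph{survivors}. Let $S$ be a uniformly random set of $s$ survivors.

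\medskip\noindent\textbf{Phase 2.}
A fair coin names one of the classes $c+1,c+2$ as $i$ and the other as $j$. The items of a new copy of $G(3n'/\eta)$ arrive. In addition to its edges in that copy, each item is liked by all reserve agents of class $j$, and by the twins of class $i$ with index in $S$.

\medskip
The block has $Cn+3Dn'/\eta$ items, which is $s$ times an integer that does not depend on $s$. Its designated class is $i$. Fix an embedding with overhead at most $\eta s$.

Once we condition on all random choices of the instance outside a copy of $G$, we have an embedding of that copy. Its overhead is at most $\eta s+2n\le3n$ in Phase 1, and at most $\eta s+Cn+n'+s\le3n'$ in Phase 2. Hence~\eqref{eq:scale} applies to both copies.

For $x\in\{c+1,c+2\}$, let $P_x$ be the set of Phase 1 items that class $x$ receives. Let $K_x$ be the number of these that go to indices in $S$. Let $\nu_x$ be the size of a maximum matching between $P_x$ and the indices outside $S$. The two twins of an index like the same Phase 1 items, so either class can realize this matching. We prove the following claim after the lemma.

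\begin{claim}\label{cl:twins}
For $x\in\{c+1,c+2\}$, we have $\Ex{K_x}\ge\frac sn\Ex{|P_x|}$ and $\Ex{\nu_x}\ge\Ex{|P_x|}-2$.
\end{claim}

The coin is independent of Phase 1, so $\Ex{|P_i|}=\Ex{|P_j|}$. Call this common value $\mu$. The claim gives $\Ex{K_i}\ge\mu s/n$ and $\Ex{\nu_j}\ge\mu-2$.

\medskip\noindent\textbf{Class $j$ is served in Phase 2.}
Let $Q\le n'$ be the number of Phase 2 items that class $j$ receives. Its $n'$ reserve agents like all items of this phase. By~\eqref{eq:scale}, its expected optimistic value for the bundle of the copy's designated class is at least $pn'$. Its own value after Phase 2 is at most $\eta s+Cn+Q\le\eta n'+Q$. The CEF guarantee and $p\le1$ give $\Ex Q\ge(p-\eps-\eta)n'$. Since $\min\{s,Q\}\ge sQ/n'$,
\begin{equation}\label{eq:served}
\Ex{\min\{s,Q\}}\ge(p-\eps-\eta)s .
\end{equation}

\noindent\textbf{Class $i$ must keep up.}
Let $X$ be the matching after Phase 2, and let $\Lambda$ be the number of twins of class $i$ with index in $S$ who are matched in $X$. Then
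\[
V_i(X)\le\eta s+|P_i|-K_i+\Lambda,\qquad V_i^*(Y_j(X))\ge\nu_j+\min\{s,Q\}.
\]
For the second inequality, class $i$ matches $P_j$ outside $S$ and matches the Phase 2 items of class $j$ inside $S$. We now apply the CEF guarantee, together with~\eqref{eq:served} and $\min\{s,Q\}\le s$:
\[
\eta s+\mu-\frac{\mu s}n+\Ex\Lambda\ \ge\ (1-\eps)\mu-2+(p-2\eps-\eta)s .
\]
As $2\le\eta s$ and $n=64Cs$, this yields
\begin{equation}\label{eq:gain}
\frac{\Ex\Lambda}s\ \ge\ p-2\eps-3\eta+(1-64C\eps)\,\frac\mu n .
\end{equation}
Class $i$ receives at least $\Lambda$ items of the block, and $\Lambda\le s$. To obtain the strength of the block, it remains to bound $\mu$ from below. We do so using the guarantees at the end of Phase 1.

\medskip\noindent\textbf{Part (I).}
The $n$ surviving twins of the two classes like all $n$ items of Phase 1, so $\OPT\ge n$. The expected welfare is at most $\eta s+2\mu$. Hence $\mu/n\ge\delta/2-\eta$. Since $C=1$ and $1-64\eps\ge\frac12$, the right side of~\eqref{eq:gain} is at least $p+\delta/4-2\eps-4\eta$.

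\medskip\noindent\textbf{Part (II).}
Each class $x\in\{c+1,c+2\}$ has $n/2$ surviving twins, who like all items of the Phase 1 copy. By~\eqref{eq:scale}, its expected optimistic value for the bundle of that copy's designated class is at least $pn/2$. Its own value is at most $\eta s+|P_x|$. Exact CEF gives $\mu/n\ge p/2-\eta$. Since $\eps=0$, the right side of~\eqref{eq:gain} is at least $3p/2-4\eta$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:twins}]
Call an index \emph{taken} once its twin in class $x$ has been matched in Phase 1. An index is live when it is taken. Given the history up to that moment, $S$ is a uniformly random $s$-subset of the at most $n$ live indices. So the index lies in $S$ with probability at least $s/n$, and summing over the items proves the first inequality.

For the second, note that $\nu_x\ge|P_x|-s$ always holds. It is therefore enough to show that $\nu_x=|P_x|$ with probability at least $1-2/s$.

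Let $\tau$ be the first round at whose end, just before the retirements, at least $n/8$ live indices are taken. If there is no such round, then fewer than $n/8$ survivors are taken. Their items can be reassigned to the $n/2-s\ge n/8$ survivors outside $S$, which like every Phase 1 item. So $\nu_x=|P_x|$.

Otherwise, condition on the history up to the end of round $\tau$. A round has $n/8$ items, so fewer than $n/4$ live indices are taken, while more than $n/2$ indices are live. Let $\xi_1$ be the number of untaken indices among the $4s$ that retire next. Fix $4s$ of the taken live indices, which is possible as $n/8\ge4s$, and let $\xi_2$ be the number of survivors among them. The survivors form a uniformly random subset containing at least half of the live indices. So $\xi_1$ and $\xi_2$ are both hypergeometric with $4s$ draws, mean at least $2s$, and variance at most $s$. By Chebyshev's inequality, each is smaller than $s$ with probability at most $1/s$.

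Suppose that $\xi_1,\xi_2\ge s$. Then $s$ survivors hold items that arrived by the end of round $\tau$. There are also $s$ indices that retire untaken after round $\tau$. They like all of these items, they are never taken, and they lie outside $S$. Move the $s$ items to them. At most $n/2-s$ items now remain on survivors, and these can be reassigned to the survivors outside $S$. Hence $\nu_x=|P_x|$.
\end{proof}

\end{document}
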